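\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fs}{f_\rho^*}
\newcommand{\ts}{\tilde{s}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Exact Rates of Kernel Ridge Regression\\ in Large Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Li, Lu and Lin showed that, under three approximation conditions, the generalization error of kernel ridge regression (KRR) has the exact order $\sigma^2\cN_2(\lambda)/n+\cM_2(\lambda)$. From this they derived the rates of KRR on the sphere $\mathbb{S}^d$ when $n\asymp d^\gamma$. We give a short proof of their theorem. It consists of a rank-one identity, three second-moment computations and a one-sided bound on the sample covariance, which we prove from the Golden--Thompson inequality. The proof needs only the first of the three conditions, and it shows that the ratio of the error to the expression above tends to one in probability. Since it asks only that the true function be square-integrable, the rates on the sphere follow from a single calculation for all source conditions $s>0$ and all $\gamma>0$.
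\end{abstract}

\section{Introduction}

Kernel ridge regression (KRR) is a basic method of nonparametric regression, and the neural tangent kernel \citep{jacot} has also made it a model for wide neural networks. In fixed dimension, its rate of convergence is described by a \emph{capacity condition} on the effective dimension $\cN_1(\lambda)$ and a \emph{source condition} $\fs\in[\cH]^s$ on the true function \citep{cdv}. When the dimension grows with the sample size, say $n\asymp d^\gamma$, this description is too coarse. The variance is then governed by a second effective dimension $\cN_2(\lambda)$, which can be smaller than $\cN_1(\lambda)$ by a power of $d$.

The main theorem of \citet[Theorem 1]{zlll} covers this regime.\footnote{Theorem numbers refer to the arXiv version of January 2024.} Let $\cM_2(\lambda)$ be the squared $L^2$ norm, and $\cM_1(\lambda)$ the $L^\infty$ norm, of the error of population ridge regression. Under Assumptions \ref{as:kernel}--\ref{as:eigen} below, the theorem says that if $\lambda\to0$ and
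\begin{equation}\label{eq:three}
\frac{\cN_1(\lambda)\ln n}{n}=o(1),\qquad
\frac{\cN_1(\lambda)^2\ln n}{n}=o\big(\cN_2(\lambda)\big),\qquad
\frac{\cN_1(\lambda)^{1/2}\cM_1(\lambda)}{n}=o\big(\cM_2(\lambda)^{1/2}\big),
\end{equation}
then the generalization error given the design is $\Theta_\PP\big(\sigma^2\cN_2(\lambda)/n+\cM_2(\lambda)\big)$.

Its proof rewrites the variance as an integral of empirical norms and approximates that integral in two stages, using an operator Bernstein inequality and a scalar one. This produces the second condition in \eqref{eq:three}. The bias is treated with a Hilbert space Bernstein inequality, which produces the third. For $s<1$ the quantity $\cM_1(\lambda)$ may be infinite, so the application to the sphere needs another bias theorem, based on truncation and on real interpolation of Lorentz spaces. The conditions are then checked separately on each range of $\gamma$.

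This paper shows that these steps can be avoided. Its contributions are as follows.
\begin{itemize}
\item We prove the theorem under the first condition in \eqref{eq:three} alone, with $1+o_\PP(1)$ in place of $\Theta_\PP$ (Theorem \ref{thm:main}). The complete proof is Appendix \ref{app:main} together with Lemma \ref{lem:tail}. Apart from Mercer's theorem, the only result it quotes is the Golden--Thompson inequality for matrices.

\item The main step concerns the variance. Before applying the covariance error to the $i$th feature vector, we remove the $i$th sample from that error. What is left is independent of the vector, so the second moment can be computed directly, and it is at most of order $\cN_1\cN_2/n$. An operator norm bound at the same place gives $\cN_1^2\ln n/n$. The bias needs only the variance of a sample mean.

\item We deduce the rates on the sphere for all $s>0$ and $\gamma>0$ from one formula (Theorem \ref{thm:sphere}). For completeness we also give a short proof of the minimax lower bound (Theorem \ref{thm:minimax}).
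\end{itemize}

\subsection{Related work}

Besides \citet{zlll}, the closest work is the random design analysis of \citet{hkz14}. We take from it the normalization of the features by the regularized covariance, and the splitting of the error into regularization bias, design bias and noise. That paper proves upper bounds in terms of $\cN_2$ and $\cM_2$ by means of tail inequalities for vectors and matrices, and it notes that its boundedness condition on the approximation error can be relaxed to moment conditions. Our bias estimate is the second-moment form of its argument. Its variance bound passes through the Frobenius norm of the covariance error and has a relative remainder of order $\cN_1/\sqrt{n\cN_2}$. This is the obstruction that appears in the second condition of \eqref{eq:three}.

\citet{mr} give an elementary analysis of ridge regression based on exchangeability and the Sherman--Morrison formula, and our removal of one sample belongs to this leave-one-out tradition. Their result is an upper bound for $\fs\in\cH$, with $\cN_1$ in place of $\cN_2$ and a larger bias term, so it does not give the theorem considered here. We remove the sample from the covariance error only, and leave the inverse covariance as it is. Thus we never take the expectation of an inverse.

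Several papers extend or sharpen results of this type. \citet{lgsl} obtain a $1+o_\PP(1)$ formula for analytic spectral algorithms under power-law eigenvalue decay. \citet{cm} and \citet{ms} derive deterministic equivalents that remain valid for much smaller $\lambda$, under concentration assumptions on the features. \citet{zhou} dispense with assumptions on the eigenfunctions, but keep an analogue of the second condition in \eqref{eq:three} and a separate theorem for $s<1$; see Remark \ref{rem:noeigen}.

On the sphere, the cases $s=0$ and $s=1$ go back to \citet{gmmm} and \citet{lu23}. \citet{lu26} determine the learning curve at every polynomial scale of $\lambda$, including interpolation, and \citet{lu24a,lu24b} sharpen the minimax lower bound. We therefore claim no novelty for the rates in Section \ref{sec:sphere}. They are included to show that the short proof leads all the way to them.

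\section{Preliminaries}

Let $\cX$ be a compact subset of a Euclidean space, and let $\rho$ be a distribution on $\cX\times\mathbb{R}$ with $\E y^2<\infty$. Write $\mu$ for its marginal on $\cX$, $L^2=L^2(\cX,\mu)$ and $\fs(x)=\E[y\mid x]$. These objects and the kernel may all change with $n$.

\begin{assumption}\label{as:kernel}
$\cH$ is the reproducing kernel Hilbert space of a continuous kernel $k$ on $\cX$ with $\sup_x k(x,x)\le\kappa^2$, for an absolute constant $\kappa$.
\end{assumption}

Given independent samples $(x_i,y_i)_{i\le n}$ from $\rho$ and $\lambda>0$, the KRR estimator is
\[
\hat f_\lambda=\operatorname*{arg\,min}_{f\in\cH}\ \frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\|f\|_\cH^2 .
\]
With $X=(x_1,\dots,x_n)$, $\mathbf y=(y_i)_{i\le n}$ and the usual notation for kernel matrices, it equals
\begin{equation}\label{eq:krr}
\hat f_\lambda(x)=\mathbb K(x,X)\big(\mathbb K(X,X)+n\lambda I\big)^{-1}\mathbf y .
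\end{equation}
We study the generalization error given the design,
\[
\cR(\lambda)=\E\big[\|\hat f_\lambda-\fs\|_{L^2}^2\,\big|\,X\big]=\Bias^2(\lambda)+\Var(\lambda).
\]
Here $\Bias(\lambda)=\|\tilde f_\lambda-\fs\|_{L^2}$ and $\Var(\lambda)=\E[\|\hat f_\lambda-\tilde f_\lambda\|_{L^2}^2\mid X]$, where $\tilde f_\lambda=\E[\hat f_\lambda\mid X]$.

\medskip
\noindent\emph{Notations.} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$ and $d$. The symbols $o_\PP$, $\Omega_\PP$ and $\Theta_\PP$ denote the usual orders in probability. An unmarked norm is the $\ell^2$ norm or the operator norm. We write $z\otimes z$ for the operator $v\mapsto\langle z,v\rangle z$, and $B\preceq C$ if $C-B$ is positive semidefinite.

\subsection{Mercer decomposition and interpolation space}

By \eqref{eq:krr}, replacing $\cX$ with the support of $\mu$ does not change $\cR(\lambda)$. We make this replacement and exclude the trivial case $k\equiv0$. Mercer's theorem \citep[Theorems 4.49 and 4.51]{sc} gives finitely or countably many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and functions $e_j$, orthonormal in $L^2$, such that
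\[
k(x,x')=\sum_j\lambda_je_j(x)e_j(x')
\]
and $(\lambda_j^{1/2}e_j)_j$ is an orthonormal basis of $\cH$. For $s>0$, the interpolation space $[\cH]^s$ consists of the functions $g=\sum_jg_je_j$ for which $\|g\|_{[\cH]^s}^2=\sum_j\lambda_j^{-s}g_j^2$ is finite.

\section{Main results}

\subsection{The generalization error for a general kernel}

Put $\alpha_j=\lambda_j/(\lambda_j+\lambda)$ and $f_j=\langle\fs,e_j\rangle_{L^2}$. The population ridge solution is $f_\lambda=\sum_j\alpha_jf_je_j$, and the key quantities are
\[
\cN_1(\lambda)=\sum_j\alpha_j,\qquad
\cN_2(\lambda)=\sum_j\alpha_j^2,\qquad
\cM_2(\lambda)=\|\fs-f_\lambda\|_{L^2}^2 .
\]
If $\fs=\sum_jf_je_j$, as \citet{zlll} assume, then $\cM_2(\lambda)=\sum_j(1-\alpha_j)^2f_j^2$, which is their definition. The next two assumptions are also theirs.

\begin{assumption}\label{as:noise}
For an absolute constant $\sigma>0$, we have $\E[(y-\fs(x))^2\mid x]=\sigma^2$ for $\mu$-almost every $x$.
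\end{assumption}

\begin{assumption}\label{as:eigen}
For an absolute constant $K\ge1$, the value of $\lambda$ under consideration and $\mu$-almost every $x$,
\[
\sum_j\alpha_je_j(x)^2\le K\cN_1(\lambda),\qquad
\sum_j\alpha_j^2e_j(x)^2\le K\cN_2(\lambda).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:kernel}, \ref{as:noise} and \ref{as:eigen} hold, and put $\eta=K\max\{\cN_1(\lambda),1\}/n$.
\begin{itemize}
\item[(i)] Let $\eta\le1/16$ and $\tau\in(0,1)$. With probability at least $1-3\eta/\tau^2-2\cN_1(\lambda)e^{-1/(16\eta)}$,
\[
\Big|\Bias(\lambda)-\sqrt{\cM_2(\lambda)}\Big|\le2\tau\sqrt{\cM_2(\lambda)},\qquad
\bigg|\sqrt{\Var(\lambda)}-\sqrt{\frac{\sigma^2\cN_2(\lambda)}n}\bigg|\le4\tau\sqrt{\frac{\sigma^2\cN_2(\lambda)}n}.
\]
\item[(ii)] Let $\lambda=\lambda(d,n)>0$ satisfy $\cN_1(\lambda)\ln n/n\to0$. Then $\Bias^2(\lambda)=(1+o_\PP(1))\cM_2(\lambda)$ and $\Var(\lambda)=(1+o_\PP(1))\sigma^2\cN_2(\lambda)/n$. In particular,
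\[
\cR(\lambda)=\big(1+o_\PP(1)\big)\Big(\frac{\sigma^2\cN_2(\lambda)}n+\cM_2(\lambda)\Big).
\]
\end{itemize}
\end{theorem}

Part (ii) contains Theorem 1 of \citet{zlll}, including the assertion that the constants in $\Theta_\PP$ are absolute. It requires no uniform bound on any norm of $\fs$.

\begin{remark}\label{rem:log}
The remaining condition cannot be weakened to $\cN_1(\lambda)\ln n/n=O(1)$. Let $\mu$ be uniform on $m$ points, and take $k(x,x')=\mathbf 1_{x=x'}$, $\fs\equiv m$, $\lambda=m^{-2}$ and $n=\lfloor\frac12m\ln m\rfloor$. All eigenvalues equal $1/m$, and Assumption \ref{as:eigen} holds with $K=1$. As $m\to\infty$, we have $\cN_1\ln n/n\to2$ and $\sigma^2\cN_2/n+\cM_2\to1$. However, by the coupon collector theorem, some point is missing from the sample with probability tending to one. The estimator vanishes at that point, so $\cR(\lambda)\ge m$.
\end{remark}

\subsection{Applications to inner product kernels on the sphere}\label{sec:sphere}

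In this subsection $\mu$ is uniform on $\cX=\mathbb S^d$, and $c_1d^\gamma\le n\le c_2d^\gamma$ for fixed $\gamma,c_1,c_2>0$.

\begin{assumption}[Inner product kernel]\label{as:inner}
$k(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, every $a_j$ is positive and $\kappa^2=\Phi(1)<\infty$.
\end{assumption}

The eigenfunctions are the orthonormal spherical harmonics $Y_{k,l}$, with $k\ge0$ and $1\le l\le N(d,k)$. Those of degree $k$ share an eigenvalue $\mu_k$.

\begin{assumption}[Source condition]\label{as:source}
Fix $s>0$, and put $q=\lfloor\gamma\rfloor+1$ and $b_k=\mu_k^{-s}\sum_l\langle\fs,Y_{k,l}\rangle_{L^2}^2$. There are constants $R,c_0>0$, independent of $d$, such that $\|\fs\|_{[\cH]^s}^2=\sum_kb_k\le R^2$ and $b_k\ge c_0$ for $0\le k\le q$.
\end{assumption}

\begin{theorem}[Exact convergence rates]\label{thm:sphere}
Let Assumptions \ref{as:noise}, \ref{as:inner} and \ref{as:source} hold. Put $\ts=\min\{s,2\}$, let $p\ge0$ be the integer with $p(1+\ts)<\gamma\le(p+1)(1+\ts)$, and set
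\[
\zeta=\min\Big\{\gamma-p,\ \frac{\gamma-p+p\ts+1}2,\ (p+1)\ts\Big\}.
\]
\begin{itemize}
\item[(i)] If $d^{-m-1}\le\lambda\le d^{-m}$ for a fixed integer $m\ge0$, and $n\lambda/\ln n\to\infty$, then
\[
\cR(\lambda)=\Theta_\PP\Big(d^{m-\gamma}+\lambda^{-2}d^{-m-1-\gamma}+\lambda^2d^{(2-\ts)m}+d^{-(m+1)\ts}\Big).
\]
\item[(ii)] The choice $\lambda=d^{-p-(\zeta-p\ts)/2}$ gives $\cR(\lambda)=\Theta_\PP(d^{-\zeta})$.
\item[(iii)] If $s\ge1$, every deterministic sequence $\lambda>0$ gives $\cR(\lambda)=\Omega_\PP(d^{-\zeta})$.
\end{itemize}
The constants depend only on $s,\sigma,\gamma,R,c_0,c_1,c_2$ and $\Phi$.
\end{theorem}

\begin{remark}
For $s\ge1$, the three entries of $\zeta$ attain the minimum in turn as $\gamma-p(1+\ts)$ passes through $(0,1]$, $(1,2\ts-1]$ and $(2\ts-1,1+\ts]$. For $s\le1$ we have $\zeta=\min\{\gamma-p,(p+1)s\}$. These are the rates in Theorems 2 and 3 of \citet{zlll}, with two differences. First, their restriction $\gamma>3s/(2s+2)$ for $s\le1/2$ is not needed. Second, for $\gamma\le\min\{1,s\}$ they choose $\lambda=d^{-\gamma/2}\ln d$ in order to satisfy \eqref{eq:three}. Part (i) confirms their rate $n^{-1}\ln^2n$ for that choice, while part (ii) gives $n^{-1}$. In this range their choice is therefore optimal only up to the logarithmic factor.
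\end{remark}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let Assumption \ref{as:inner} hold. Let $\mathcal P$ be the set of distributions with uniform marginal that satisfy Assumptions \ref{as:noise} and \ref{as:source}, for fixed constants with $R^2>(q+1)c_0$. If $p\ge0$ is the integer with $p(1+s)<\gamma\le(p+1)(1+s)$, then
\[
\inf_{\hat f}\sup_{\rho\in\mathcal P}\E\|\hat f-\fs\|_{L^2}^2\gtrsim d^{-\min\{\gamma-p,\,(p+1)s\}} .
\]
\end{theorem}

The requirement on $R$ only leaves room between the two parts of Assumption \ref{as:source}, which already force $R^2\ge(q+1)c_0$. For $s\le1$ the exponents in Theorems \ref{thm:sphere} and \ref{thm:minimax} agree. For $s>1$ and $1<\gamma<2\ts-1$, we have $\zeta=(\gamma+1)/2<\min\{\gamma,s\}$, so KRR does not reach the lower bound. These are the minimax optimality and the saturation effect found by \citet{zlll}.

\section{Conclusion and discussion}

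The approximation of the generalization error by $\sigma^2\cN_2/n+\cM_2$ is controlled by the single parameter $\eta$, which is of order $\max\{\cN_1,1\}/n$. Three random errors occur in the proof, and each has second moment at most $\eta$ times the corresponding main term. The only other fact needed is that the regularized sample covariance is at least half of the regularized population covariance. The logarithm enters there, and Remark \ref{rem:log} shows that it cannot be dropped in this generality.

The argument uses the fact that KRR is defined by a resolvent, and we do not know an equally short proof for other spectral algorithms. It also does not cover values of $\lambda$ with $\cN_1(\lambda)\gtrsim n$, for which we refer to \citet{ms} and \citet{lu26}.

\appendix
\section*{Appendix}

Appendices \ref{app:main}, \ref{app:sphere} and \ref{app:minimax} prove Theorems \ref{thm:main}, \ref{thm:sphere} and \ref{thm:minimax}, respectively. Appendix \ref{app:aux} proves the covariance bound used in Appendix \ref{app:main}.

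\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first write the estimator in normalized coordinates, then estimate the variance and the bias, and finally apply Markov's inequality. We omit the argument $\lambda$ and put $L=K\max\{\cN_1,1\}$, so that $L\ge1$ and $\eta=L/n$.

\subsection{Bias-variance decomposition}

Define
\[
z(x)=\big(\alpha_j^{1/2}e_j(x)\big)_j\in\ell^2,\qquad z_i=z(x_i),\qquad A=\operatorname{diag}(\alpha_j),\qquad
\Delta=\frac1n\sum_{i=1}^nz_i\otimes z_i-A .
\]
Let $z=z(x)$ with $x\sim\mu$. Orthonormality of the $e_j$ and Assumption \ref{as:eigen} give
\begin{equation}\label{eq:z}
\E\,z\otimes z=A\preceq I,\qquad \E\|A^{1/2}z\|^2=\cN_2,\qquad \|z\|^2\le L,\qquad\|A^{1/2}z\|^2\le K\cN_2,
\end{equation}
where the last two bounds hold almost surely. Also $\tr A=\cN_1$.

For $v\in\ell^2$, let $Jv=\langle v,z(\cdot)\rangle=\sum_j\alpha_j^{1/2}v_je_j$. Then
\[
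\|Jv\|_{L^2}=\|A^{1/2}v\|\le\|v\|,\qquad \lambda\|Jv\|_\cH^2=\langle v,(I-A)v\rangle .
\]
Since $0<\alpha_j\le\alpha_1<1$, the map $J$ is a bijection from $\ell^2$ onto $\cH$, and $I+\Delta\succeq I-A$ has a bounded inverse $G=(I+\Delta)^{-1}$. The KRR objective at $Jv$ is $\frac1n\sum_i(y_i-\langle v,z_i\rangle)^2+\langle v,(I-A)v\rangle$. Hence $\hat f_\lambda=J\hat v$, where
\[
(I+\Delta)\hat v=\frac1n\sum_{i=1}^ny_iz_i .
\]
Similarly, $f_\lambda=Jv_\lambda$ with $v_\lambda=\E[\fs(x)z]$.

Put $r=\fs-f_\lambda$ and $\epsilon_i=y_i-\fs(x_i)$. Then $y_i=\langle v_\lambda,z_i\rangle+r(x_i)+\epsilon_i$ and $\E[r(x)z]=(I-A)v_\lambda$. Therefore
\[
(I+\Delta)(\hat v-v_\lambda)=\xi+\frac1n\sum_{i=1}^n\epsilon_iz_i,\qquad\text{where}\quad
\xi=\frac1n\sum_{i=1}^nr(x_i)z_i-\E[r(x)z].
\]
Given $X$, the $\epsilon_i$ are independent and centered, with variance $\sigma^2$. It follows that
\begin{equation}\label{eq:bv}
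\Bias=\|JG\xi-r\|_{L^2},\qquad \Var=\frac{\sigma^2}{n^2}\sum_{i=1}^n\|A^{1/2}Gz_i\|^2 .
\end{equation}
We estimate both on the event $\cE=\{\Delta\succeq-\tfrac12I\}$, on which $\|G\|\le2$.

\subsection{Variance term}

Let $\Delta_i=\Delta-\frac1nz_i\otimes z_i$. This operator is independent of $z_i$. Define $V,V_0,W\ge0$ by
\[
V^2=\frac1n\sum_{i=1}^n\|A^{1/2}Gz_i\|^2,\qquad
V_0^2=\frac1n\sum_{i=1}^n\|A^{1/2}z_i\|^2,\qquad
W^2=\frac1n\sum_{i=1}^n\|\Delta_iz_i\|^2 .
\]
By \eqref{eq:bv}, $\Var=\sigma^2V^2/n$.

\begin{lemma}\label{lem:var}
On $\cE$ we have $(V_0-2W)/(1+\eta)\le V\le V_0+2W$. Moreover,
\[
\E W^2\le\eta\cN_2,\qquad \E\big(V_0-\sqrt{\cN_2}\big)^2\le\eta\cN_2 .
\]
\end{lemma}

\begin{proof}
By the definition of $\Delta_i$, we have $(I+\Delta)z_i=(1+\|z_i\|^2/n)z_i+\Delta_iz_i$. Applying $A^{1/2}G$ gives
\begin{equation}\label{eq:key}
\Big(1+\frac{\|z_i\|^2}n\Big)A^{1/2}Gz_i=A^{1/2}z_i-A^{1/2}G\Delta_iz_i .
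\end{equation}
Take the norm $(\frac1n\sum_i\|\cdot\|^2)^{1/2}$ of each side. On the left the result lies between $V$ and $(1+\eta)V$. On the right it is within $2W$ of $V_0$ when $\cE$ holds, by the triangle inequality. This proves the first claim.

Next, $n\Delta_i=\sum_{j\ne i}(z_j\otimes z_j-A)-A$, and the terms of the sum are independent and centered. Each has expected square $\E[\|z\|^2z\otimes z]-A^2\preceq LA$. Since also $A^2\preceq LA$, we get $\E\Delta_i^2\preceq\eta A$. By independence,
\[
\E\|\Delta_iz_i\|^2=\E\big\langle z_i,(\E\Delta_i^2)z_i\big\rangle\le\eta\,\E\langle z,Az\rangle=\eta\cN_2 .
\]

Finally, by \eqref{eq:z}, $V_0^2$ is an average of $n$ independent variables with mean $\cN_2$ and values in $[0,K\cN_2]$. Hence
\begin{equation}\label{eq:v0}
\E\big(V_0-\sqrt{\cN_2}\big)^2\le\frac{\E(V_0^2-\cN_2)^2}{\cN_2}\le\frac{K\cN_2}n\le\eta\cN_2 .
\end{equation}
\end{proof}

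\subsection{Bias term}

\begin{lemma}\label{lem:bias}
On $\cE$ we have $|\Bias-\sqrt{\cM_2}|\le2\|\xi\|$. Moreover, $\E\|\xi\|^2\le\eta\cM_2$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:bv}, because $\|r\|_{L^2}=\sqrt{\cM_2}$ and $\|JG\xi\|_{L^2}\le2\|\xi\|$ on $\cE$. The vector $\xi$ is a centered average of $n$ independent copies of $r(x)z$, so
\[
\E\|\xi\|^2\le\frac1n\E\big[r(x)^2\|z\|^2\big]\le\eta\cM_2 .\qedhere
\]
\end{proof}

\subsection{Final proof of Theorem \ref{thm:main}}

For (i) we may assume $\eta\le\tau$, since otherwise the stated probability is negative. Lemma \ref{lem:tail} gives $\PP(\cE^c)\le2\cN_1e^{-1/(16\eta)}$. By Markov's inequality and Lemmas \ref{lem:var} and \ref{lem:bias}, each of the bounds
\[
\|\xi\|\le\tau\sqrt{\cM_2},\qquad W\le\tau\sqrt{\cN_2},\qquad \big|V_0-\sqrt{\cN_2}\big|\le\tau\sqrt{\cN_2}
\]
fails with probability at most $\eta/\tau^2$. When $\cE$ and all three bounds hold, the same lemmas give $|\Bias-\sqrt{\cM_2}|\le2\tau\sqrt{\cM_2}$ and
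\[
1-4\tau\le1-3\tau-\eta\le\frac{1-3\tau}{1+\eta}\le\frac V{\sqrt{\cN_2}}\le1+3\tau .
\]
This proves (i).

Under the hypothesis of (ii) we have $\eta\ln n\to0$, and $\cN_1\le n$ for large $n$. Hence $\cN_1e^{-1/(16\eta)}\to0$, and (ii) follows from (i) with $\tau=\eta^{1/4}$. \qed

\begin{remark}\label{rem:noeigen}
The conclusion of Theorem \ref{thm:main}(ii) also holds without Assumption \ref{as:eigen}, provided that $n\lambda/\ln n\to\infty$ and $\cN_2\gtrsim1$. Indeed, $\|z\|^2\le\kappa^2/\lambda$ always holds, so we may run the proof with $L=\max\{\kappa^2/\lambda,1\}$ and $\eta=L/n$. The only change is in \eqref{eq:v0}, where $\|A^{1/2}z\|^2\le L$ now gives the bound $\eta\lesssim\eta\cN_2$. Since $\cN_2\le\kappa^2/\lambda$, both provisos follow from the conditions $\cN_2\gtrsim1$ and $\ln n/(n\lambda^2)=o(\cN_2)$ imposed by \citet{zhou}.
\end{remark}

\section{Proof for inner product kernels}\label{app:sphere}

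\subsection{Preliminaries on the sphere}

We use the following classical facts for $d\ge2$ \citep[Chapter 1 and Appendix B]{dx}. The multiplicities are $N(d,0)=1$ and $N(d,k)=\binom{d+k-1}k+\binom{d+k-2}{k-1}$ for $k\ge1$. They are nondecreasing in $k$, and $N(d,k)\asymp d^k$ for fixed $k$. The Gegenbauer polynomials $P_k$, normalized by $P_k(1)=1$, satisfy $|P_k|\le1$ on $[-1,1]$ and
\begin{gather}
\sum_lY_{k,l}(x)Y_{k,l}(x')=N(d,k)P_k(\langle x,x'\rangle),\label{eq:add}\\
tP_k(t)=\frac{k+d-1}{2k+d-1}P_{k+1}(t)+\frac k{2k+d-1}P_{k-1}(t).\label{eq:rec}
\end{gather}
Taking $x'=x$ in \eqref{eq:add} shows that Assumption \ref{as:eigen} holds with $K=1$ for every $\lambda$.

The next estimate is well known \citep{gmmm,lu23}. We include a proof.

\begin{lemma}\label{lem:eig}
Under Assumption \ref{as:inner}, $\sum_k\mu_kN(d,k)=\kappa^2$. For each fixed $k$, we have $\mu_k\asymp d^{-k}$ and $\sup_{j\ge k}\mu_j\lesssim d^{-k}$.
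\end{lemma}

\begin{proof}
By \eqref{eq:rec} and induction, $t^j$ is a convex combination of $P_0,\dots,P_j$ in which $P_j$ has weight at least $2^{-j}$. By \eqref{eq:add}, $\mu_kN(d,k)$ is the coefficient of $P_k$ in $\Phi$. These coefficients therefore sum to $\sum_ja_j=\kappa^2$, and $\mu_kN(d,k)\ge2^{-k}a_k$. For $j\ge k$ we also get $\mu_j\le\kappa^2/N(d,j)\le\kappa^2/N(d,k)$.
\end{proof}

\subsection{Calculation of the key quantities}

The following orders were computed by \citet{zlll}.

\begin{lemma}\label{lem:quant}
Let Assumptions \ref{as:inner} and \ref{as:source} hold. Then $\cN_1(\lambda)\le\kappa^2/\lambda$ for all $\lambda>0$. If $d^{-m-1}\le\lambda\le d^{-m}$ for an integer $0\le m\le\gamma$, then
\[
\cN_2(\lambda)\asymp d^m+\lambda^{-2}d^{-m-1},\qquad
\cM_2(\lambda)\asymp\lambda^2d^{(2-\ts)m}+d^{-(m+1)\ts}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\alpha_j\le\lambda_j/\lambda$. By Lemma \ref{lem:eig}, $\mu_k+\lambda\asymp\mu_k$ for $k\le m$, and $\mu_k+\lambda\asymp\lambda$ uniformly in $k>m$. Hence
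\begin{align*}
\cN_2(\lambda)&\asymp\sum_{k\le m}N(d,k)+\lambda^{-2}\sum_{k>m}\mu_k^2N(d,k)\asymp d^m+\lambda^{-2}d^{-m-1},\\
\cM_2(\lambda)&\asymp\lambda^2\sum_{k\le m}\mu_k^{s-2}b_k+\sum_{k>m}\mu_k^sb_k\asymp\lambda^2d^{(2-\ts)m}+d^{-(m+1)s}.
\end{align*}
Here we used $b_k\asymp1$ for $k\le m+1\le q$. Each sum over $k>m$ is bounded below by its first term. It is bounded above by using $\mu_k\lesssim d^{-m-1}$ together with $\sum_k\mu_kN(d,k)=\kappa^2$ or $\sum_kb_k\le R^2$. If $s>2$, both $d^{-(m+1)s}$ and $d^{-(m+1)\ts}$ are at most $\lambda^2$, so $s$ may be replaced by $\ts$ in the last term.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sphere}}

\emph{Part (i).} The hypotheses force $m<\gamma$ and $\cN_1(\lambda)\ln n/n\to0$. Theorem \ref{thm:main}(ii) and Lemma \ref{lem:quant} give the claim.

\medskip
\noindent\emph{Part (ii).} Put
\[
u=\gamma-p(1+\ts)\in(0,1+\ts],\qquad w=\zeta-p\ts=\min\{u,(u+1)/2,\ts\}.
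\]
Consider $\lambda=d^{-p-h/2}$ with $0<h\le\min\{u,2\}$. Since $p+h/2<\gamma$, Theorem \ref{thm:main}(ii) applies. Lemma \ref{lem:quant} with $m=p$ gives
\begin{equation}\label{eq:exps}
\frac{\cN_2(\lambda)}n\asymp d^{-p\ts-\min\{u,\,u+1-h\}},\qquad
\cM_2(\lambda)\asymp d^{-p\ts-\min\{h,\,\ts\}} .
\end{equation}
At $h=w$, the first minimum is at least $w$ and the second equals $w$. This proves (ii).

\medskip
\noindent\emph{Part (iii).} Let $\ts\ge1$. Choose
\[
h=\begin{cases}
u,&0<u\le1,\\
(u+1)/2,&1<u\le2\ts-1,\\
u+1-\ts,&2\ts-1<u\le1+\ts.
\end{cases}
\]
In each case $0<h\le\min\{u,2\}$, and both minima in \eqref{eq:exps} equal $w$. Thus $\lambda_0=d^{-p-h/2}$ satisfies $\Var(\lambda_0)=\Theta_\PP(d^{-\zeta})$ and $\cM_2(\lambda_0)\asymp d^{-\zeta}$.

We conclude by monotonicity, as in \citet{lzl} and \citet{zlll}. By \eqref{eq:krr},
\[
\Var(\lambda)=\sigma^2\int\big\|(\mathbb K(X,X)+n\lambda I)^{-1}\mathbb K(X,x)\big\|^2\,\mathrm d\mu(x).
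\]
Diagonalizing $\mathbb K(X,X)$ shows that this is nonincreasing in $\lambda$. So $\cR(\lambda)\ge\Var(\lambda_0)$ for the indices $d$ at which $\lambda\le\lambda_0$. For the other indices, apply Theorem \ref{thm:main}(ii) to the sequence $\max\{\lambda,\lambda_0\}$. Since $\cM_2$ is nondecreasing, this gives $\cR(\lambda)\ge(1+o_\PP(1))\cM_2(\lambda_0)$. \qed

\section{Proof of the minimax lower bound}\label{app:minimax}

We apply Assouad's hypercube argument \citep[see][Chapter 2]{tsy} to one eigenspace at a time. Choose $c>\sqrt{c_0}$ with $c\sqrt{q+1}<R$, and put
\[
g_0=c\sum_{k\le q}\mu_k^{s/2}Y_{k,1},\qquad \beta=\min\big\{c-\sqrt{c_0},\ R-c\sqrt{q+1}\big\}>0 .
\]
By the triangle inequality, every function within distance $\beta$ of $g_0$ in $[\cH]^s$ satisfies Assumption \ref{as:source}.

Fix a degree $k$ and write $N=N(d,k)$. For $\omega\in\{-1,1\}^N$, let
\[
g_\omega=g_0+\delta\sum_{l=1}^N\omega_lY_{k,l},\qquad
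\delta^2=\min\Big\{\frac{\sigma^2}{4n},\ \frac{\beta^2\mu_k^s}N\Big\}.
\]
With independent Gaussian noise of variance $\sigma^2$, each $g_\omega$ defines a member of $\mathcal P$. If two sign vectors differ in one coordinate, the corresponding laws of the sample have Kullback--Leibler divergence $2n\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\omega$ be uniform, and let $\hat f$ be any estimator. For each $l$, the sign of $\langle\hat f-g_0,Y_{k,l}\rangle_{L^2}$ then differs from $\omega_l$ with probability at least $1/4$. By Bessel's inequality, each such error contributes at least $\delta^2$ to $\|\hat f-g_\omega\|_{L^2}^2$. The minimax risk is therefore at least
\[
N\delta^2/4\asymp\min\{d^{k-\gamma},d^{-ks}\}.
\]
This minimum equals $d^{p-\gamma}$ for $k=p$ and $d^{-(p+1)s}$ for $k=p+1$. Taking the larger of the two bounds proves Theorem \ref{thm:minimax}. \qed

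\section{An auxiliary result}\label{app:aux}

Bounds of the following kind are known \citep{hkz11,minsker}, and we give a proof to keep the paper self-contained. It combines the method of \citet{aw} with the function $e^t-t-1$, which those two papers use to remove the dimension. The one outside input is the Golden--Thompson inequality: $\tr e^{B+C}\le\tr(e^Be^C)$ for real symmetric matrices $B$ and $C$ \citep[Section IX.3]{bhatia}.

\begin{lemma}\label{lem:tail}
Let $z_1,\dots,z_n$ be independent copies of a random vector $z\in\ell^2$ with $\|z\|^2\le L$ almost surely and $A=\E\,z\otimes z\preceq I$. Suppose that $L\ge1$ and $\eta=L/n\le1/16$. Then $\Delta=\frac1n\sum_iz_i\otimes z_i-A$ satisfies
\[
\PP\big(\Delta\not\succeq-\tfrac12I\big)\le2\tr(A)\,e^{-1/(16\eta)} .
\]
\end{lemma}

\begin{proof}
Keeping only the first $m$ coordinates preserves the hypotheses and does not increase $\tr A$. As $m\to\infty$, the corresponding events increase to the event in the statement. So we may work in finite dimension.

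Put $B_i=(A-z_i\otimes z_i)/(4L)$ and $c=1/(16L)$. Then $\E B_i=0$, $B_i\preceq I$ and $\E B_i^2\preceq\E[\|z\|^2z\otimes z]/(4L)^2\preceq cA$. Since $e^t\le1+t+t^2$ for $t\le1$, we obtain $\E e^{B_i}\preceq I+cA$.

Let $S_j=B_1+\dots+B_j$ and $D_j=\E e^{S_j}-I=\E(e^{S_j}-S_j-I)\succeq0$, so that $D_0=0$. The Golden--Thompson inequality, independence and $A\preceq I$ give
\[
\tr D_{j+1}\le\tr\big[(I+D_j)(I+cA)-I\big]\le(1+c)\tr D_j+c\tr A .
\]
Thus $\tr D_j+\tr A$ grows by a factor of at most $1+c$ at each step, and
\[
\tr D_n\le e^{cn}\tr A=e^{1/(16\eta)}\tr A .
\]

If $\Delta\not\succeq-\frac12I$, then $S_n=-\Delta/(4\eta)$ has an eigenvalue larger than $1/(8\eta)\ge2$. The function $e^t-t-1$ is nonnegative, and it is at least $e^t/2$ for $t\ge2$. On this event, therefore, $\tr(e^{S_n}-S_n-I)\ge\frac12e^{1/(8\eta)}$. Markov's inequality completes the proof.
\end{proof}

\end{document}
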